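\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Blind Identification of Network Links from Packet-Pair Dispersion:
Poisson Cross Traffic with Bounded Packet Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packet pair leaves a network path with a random separation, whose
distribution the receiver can measure without a synchronized clock. We ask
how much of the path this one distribution determines. The links are
independent stable FIFO queues with arbitrary capacities. Each carries
nonzero Poisson cross traffic whose packet sizes have an arbitrary
distribution of bounded support.

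We first show that the output distribution of a link determines both the link
and the unknown distribution of the input separation, provided that the latter
has all exponential moments. The only exception is a scale factor, which
remains when the link can never idle between the probes. Links can therefore
be removed from the end of a path one at a time. For one known input
separation, the output distribution determines the number of links, their
order, and the capacity, load and packet size distribution of each. The
results also hold in the slotted Poisson model of Dey, Manjunath and
Chakraborty, whose Euclidean estimator we show to have mean square error
$O(1/n)$ for a known number of links with loads bounded away from $0$ and $1$.
For slotted links with arbitrary bounded i.i.d.\ arrivals that can exceed one
packet per slot, two input separations suffice. Examples show that exponential
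tails are not enough for identification from one distribution.
\end{abstract}

\section{Introduction and Background}

Network tomography seeks the properties of individual links from measurements
made at the edge of a network; see \cite{Castro} for a survey. Its standard
identifiability theorems rely on branching. Multicast probes, for instance,
determine the delay distributions between the branch points of a tree up to
shifts \cite{Chen}. Links in series are harder to separate. In product-form
models, end-to-end delays give the residual capacities on a path as an
unordered collection \cite{BKV,Lin}. Glynn and Mandjes \cite{GM} recently gave
conditions under which matched entry and exit records identify a Jackson
network. They also exhibit a tandem whose service rates are determined only up
to permutation.

Packet-pair probing \cite{Keshav} uses much less data. Two packets are sent
close together, and only their separation at the receiver is recorded. Cross
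traffic makes the distribution of this separation multimodal \cite{Dovrolis},
and the modes have been used heuristically to find several congested links
from a receiver's trace \cite{Blake}. Liu, Ravindran and Loguinov
\cite{Liu05,Liu08} expressed the separation in terms of the cross traffic and
analyzed its mean on multihop paths. Models with M/D/1 and M/G/1 queues are
developed in \cite{Park,Haga}. Machiraju et al.\ \cite{Machiraju} treated the
inverse problem for one hop, using probe delays.

Our starting point is the work of Dey, Manjunath and Chakraborty \cite{DMC}.
They compute the distribution of the output separation for paths and trees of
independent slotted queues, and fit the arrival rates of all the queues to the
observed histogram. As they point out, this requires identifiability, and the
Poisson rates $(0,\lambda)$ and $(\lambda,0)$ give the same output. For two
queues their cost function has a nearly flat valley. For three queues in
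series their estimates did not converge. They leave open whether the histogram
determines the path.

In this paper we show that it does, in a model that also allows unknown
capacities and packet sizes. The links are independent, stable and FIFO, with
nonzero Poisson cross traffic of bounded packet size. The main result
(Theorem~\ref{thm:link}) is \emph{blind}: the output distribution of a link
determines the link \emph{and} the distribution of the input separation,
assuming only that the latter has all exponential moments. One explicit scale
ambiguity remains when the link cannot idle between the probes. No further
model of the upstream network is needed, so the theorem can be iterated. One
known input separation then identifies a path of unknown length, link by link
and in order (Theorem~\ref{thm:path}). We need no genericity assumption and no
restriction on the size of the probes.

The closest mathematical precedent that we know is a theorem of Klonecki
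\cite{Klonecki}. Once the scale is normalized, a mixed compound Poisson law on
the integers determines its jump law and its mixing law, if the jumps are
bounded and the mixing law has an entire characteristic function. This
corresponds to a link with integer packet sizes that never idles. We need
three further steps. The first is a rigidity lemma for arbitrary bounded
packet sizes, whose transforms are no longer polynomials. The second uses the
idle time of the server to fix the scale, and hence the load. The third
inverts the queue to recover its input.

The next section describes the model. Section~\ref{sec:link} treats one link,
and Section~\ref{sec:network} treats paths and multicast trees.
Section~\ref{sec:est} draws the consequences for estimation. In
Section~\ref{sec:ext} we consider slotted links with non-Poisson arrivals and
show that our tail conditions cannot be relaxed to exponential tails.
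Section~\ref{sec:disc} discusses the scope of the results.

\section{Notation and Preliminaries}

A \emph{link} is a pair $L=(\tau,\nu)$. Here $\tau>0$ is the transmission time
of a probe, and $\nu$ is a finite nonzero measure on $(0,\infty)$ with bounded
support and load $\rho:=\int v\,\nu(dv)<1$. Cross packets arrive in a Poisson
process of rate $\lambda:=\nu((0,\infty))$ and have i.i.d.\ transmission times
with law $\nu/\lambda$. Service is FIFO and the buffer is infinite. For probes
of known length $\ell$, the capacity is $\ell/\tau$ and the available
bandwidth is $(1-\rho)\ell/\tau$. Let $A(t)$ be the cross traffic work that
arrives in $(0,t]$. Then $\E e^{\theta A(t)}=e^{tf(\theta)}$, where
\[
 f(\theta):=\int(e^{\theta v}-1)\,\nu(dv).
\]
We write $b$ for the largest point of the support of $\nu$.

The first probe arrives at time $0$ and finds the stationary workload $W$.
Recall \cite{Asmussen} that $\Pr(W=0)=1-\rho$, that $W$ is unbounded and has
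some finite exponential moment, and that
\begin{equation}\label{eq:pk}
 \E e^{-\theta W}=\frac{(1-\rho)\theta}{\theta+f(-\theta)},
 \qquad \re\theta>0 .
\end{equation}
The second probe arrives at a time $d>0$ that is independent of $(W,A)$. Let
$V_t$ be the workload at time $t$, counting the first probe but not the
second, so that $V_0=W+\tau$. Let $I(t)=\int_{[0,t)}1\{V_v=0\}\,dv$ be the idle
time. The output separation is
\begin{equation}\label{eq:sep}
 d'=d+V_d-W=\tau+A(d)+I(d).
\end{equation}

A \emph{slotted link} is the queue of \cite{DMC} with compound Poisson
arrivals. Here $\tau=1$, and $\nu$ and $d$ are supported on the positive
integers. A probe is served after the other arrivals of its slot, and $W$ and
$V_t$ are queue lengths just after the arrivals of a slot. Integrals over time
are then sums, and \eqref{eq:sep} and $\Pr(W=0)=1-\rho$ still hold. If $P$ is
the generating function of the arrivals in one slot, then \eqref{eq:pk} is
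replaced by
\begin{equation}\label{eq:pkslot}
 \E z^W=\frac{(1-\rho)(z-1)P(z)}{z-P(z)} .
\end{equation}
Poisson arrivals correspond to $\nu=\lambda\delta_1$. Links that we compare or
connect are either all in continuous time or all slotted.

If $d$ has law $\mu$, we write $\mu T_L$ for the law of $d'$, and we extend
$T_L$ linearly to signed measures. A measure is \emph{light-tailed} if its
total variation has all exponential moments. Since $0\le I(d)\le(d-\tau)^+$,
the output of a light-tailed input is light-tailed. The output is always
unbounded, because $d'\ge A(d)$.

Asymptotic statements about complex $\theta$ refer to $\re\theta\to\infty$
with $\im\theta$ bounded. The letters $C$ and $c$ denote positive constants
that may change from line to line. A function of $x$ is \emph{negligible} if
it is $O(e^{-Bx})$ for every $B$.

As $x\to\infty$, the probability measure proportional to $e^{xv}\nu(dv)$
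concentrates at $b$. Hence
\begin{equation}\label{eq:reg}
 f(x+\zeta)/f(x)\to e^{b\zeta}
 \quad\text{locally uniformly in }\zeta\in\mathbb C .
\end{equation}
It follows that $f'/f\to b$, $f''/f'\to b$ and $f(x)=e^{bx+o(x)}$. Thus
$\log f$ is univalent far to the right in any horizontal strip. Its inverse
$\Theta$ is defined far to the right in any such strip, is real on the real
axis, and satisfies $f(\Theta(s))=e^s$ and $\Theta'\to1/b$. For large real
$x$, put $\sigma(x):=\Theta(\log f(x)+2\pi i)$. Then
\begin{equation}\label{eq:sigma}
 f(\sigma(x))=f(x),\qquad \sigma(x)=x+2\pi i/b+o(1).
\end{equation}

We use the Phragm\'en--Lindel\"of theorem in the following form \cite{Boas}.
Let a function be analytic on a closed sector of opening $\pi/\alpha$, bounded
on its boundary, and $O(\exp|\theta|^\beta)$ for some $\beta<\alpha$. Then its
modulus is at most its supremum on the boundary.

\section{Identifying a Single Link and its Input}\label{sec:link}

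\begin{theorem}\label{thm:link}
Let $L$ and $\tilde L$ be links, and let the input separations $d$ and
$\tilde d$ have light-tailed laws $\mu$ and $\tilde\mu$. Then
$\mu T_L=\tilde\mu T_{\tilde L}$ if and only if $\tau=\tilde\tau$ and one of
the following holds.
\begin{enumerate}
\item[(i)] $\nu=\tilde\nu$ and $\mu=\tilde\mu$.
\item[(ii)] Both inputs are concentrated on $(0,\tau]$, and for some $a\ne1$
we have $\tilde\nu=a\nu$ and $\tilde d$ has the law of $d/a$.
\end{enumerate}
Case (ii) cannot occur for slotted links.
\end{theorem}

The idea is to compare the transform of the output at $x$ and at $\sigma(x)$.
The cross traffic term in \eqref{eq:sep} does not distinguish these points,
and this near symmetry determines $f$ up to a factor. The idle term breaks the
symmetry, by an amount that determines the factor.

\subsection{Transform of the Output Separation}

Put $p_\theta(t):=\E[e^{-\theta W};V_t=0]$. This vanishes for $t<\tau$ and has
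modulus at most $1$ when $\re\theta\ge0$. Let $\kappa=\theta$ in continuous
time and $\kappa=e^\theta-1$ for a slotted link. In both cases
\[
 e^{\theta I(d)}=1+\kappa\int_{[0,d)}e^{\theta I(t)}1\{V_t=0\}\,dt .
\]
Multiply by $e^{\theta(\tau+A(d))}$ and take expectations for fixed $d$. The
increment $A(d)-A(t)$ is independent of the past, and $\tau+A(t)+I(t)=t-W$
when $V_t=0$. Writing $f=f(\theta)$, we obtain
\begin{equation}\label{eq:kw}
 \E[e^{\theta d'}\mid d]
 =e^{\tau\theta+df}+\kappa\int_{[0,d)}e^{(d-t)f+\theta t}p_\theta(t)\,dt .
\end{equation}
This is a form of the classical transient identity for the workload; compare
\cite{KW}.

Let $x=\re\theta$ be large, so that $|\kappa|\le2e^x$. We consider two cases.
If $\re f\ge x+1$, we can extend the integral to infinity. Define
\[
 J(\theta):=\kappa e^{-\tau\theta}\int_{[\tau,\infty)}
 e^{-t(f-\theta)}p_\theta(t)\,dt,\qquad
 r_\theta(d):=-\kappa\int_{[d,\infty)}e^{(d-t)f+\theta t}p_\theta(t)\,dt .
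\]
Then
\begin{equation}\label{eq:split}
\begin{gathered}
 \E[e^{\theta d'}\mid d]=e^{\tau\theta}(1+J(\theta))e^{df}+r_\theta(d),\\
 |J(\theta)|\le4e^{x-\tau\re f},\qquad |r_\theta(d)|\le4e^{x+dx}.
\end{gathered}
\end{equation}
If $\re f<x+1$, we set $J(\theta)=0$. In this case both terms of \eqref{eq:kw}
are $O(e^{(\tau+1)x+d(x+2)})$, uniformly in $d$.

Let $M(\theta)=\E e^{\theta d}$ and $N(\theta)=\E e^{\theta(d'-\tau)}$. Since
$(\log M)'\ge\E d>0$ on $[0,\infty)$, we have $e^xM(x+2)\le M(Cx)$. The two
cases therefore combine into
\begin{equation}\label{eq:transfer}
 N(\theta)=(1+J(\theta))\,M(f(\theta))+O(M(Cx)).
\end{equation}

\subsection{A Rigidity Lemma}

\begin{lemma}\label{lem:rigid}
Suppose that two links have $b=\tilde b$ and that, for a negligible
$\varepsilon$ and all large $x$,
\begin{equation}\label{eq:two}
 \re\tilde f(\sigma(x))\ge\tilde f(x)-\varepsilon(x),\qquad
 \re f(\tilde\sigma(x))\ge f(x)-\varepsilon(x).
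\end{equation}
Then $\tilde\nu=a\nu$ for some $a>0$.
\end{lemma}

\begin{proof}
Put $\Delta(x)=\tilde f(\sigma(x))-\tilde f(x)$ and
$\tilde\Delta(x)=f(\tilde\sigma(x))-f(x)$. We first show that the one-sided
bounds \eqref{eq:two} control $|\Delta|$.

Let $h=\tilde\sigma-\sigma$, which tends to $0$. By \eqref{eq:reg},
\eqref{eq:sigma} and Taylor's formula at $\sigma$,
\[
 -\Delta=\tilde f'(\sigma)\bigl(h+(b/2+o(1))h^2\bigr),\qquad
 \tilde\Delta=f'(\sigma)\bigl(h+(b/2+o(1))h^2\bigr).
\]
In particular $|h|=O(|\Delta|/\tilde f'(x))$. Differentiation in $x$ gives
$f'(\sigma)\sigma'=f'(x)$ and $\tilde f'(\sigma)\sigma'=\tilde f'(x)+\Delta'$,
and $\sigma'\to1$. Hence
\[
 \frac{\tilde\Delta}{f'(x)}+\frac{\Delta}{\tilde f'(x)+\Delta'}=o(|h|^2).
\]
Multiply by $|\tilde f'(x)+\Delta'|^2\sim\tilde f'(x)^2$ and take real parts.
This gives
\[
 \tfrac12(|\Delta|^2)'=-\tilde f'(x)\re\Delta
 -\frac{|\tilde f'(x)+\Delta'|^2}{f'(x)}\re\tilde\Delta+o(|\Delta|^2).
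\]
The factors multiplying $-\re\Delta$ and $-\re\tilde\Delta$ are positive and
grow at most exponentially. By \eqref{eq:two}, the right side is at most
$o(1+|\Delta|^2)$. Therefore $|\Delta(x)|\le e^{o(x)}$.

Next let $\Phi(s)=\tilde f(\Theta(s))$. For real $t\to\infty$ we have
$\Phi(t)=e^{t+o(t)}$ and $\Phi(t+iv)/\Phi(t)\to e^{iv}$, locally uniformly in
$v$. Fix $\eta\in(0,1/2)$. The bound on $\Delta$ says that
$D(t):=\Phi(t+2\pi i)-\Phi(t)=O(e^{\eta t})$. Consider the Fourier
coefficients
\[
 \phi_n(t)=\frac1{2\pi}\int_0^{2\pi}\Phi(t+iv)e^{-inv}\,dv .
\]
Integration by parts gives $(e^{-nt}\phi_n)'=e^{-nt}D/(2\pi i)$. There are
three cases.
\begin{enumerate}
\item For $n\ge2$ we have $e^{-nt}\phi_n(t)\to0$. Integrating from infinity
gives $|\phi_n(t)|\le Ce^{\eta t}/n$.
\item For $n=1$, the function $e^{-t}\phi_1(t)$ has a limit $a$, and
$|\phi_1(t)-ae^t|\le Ce^{\eta t}$. The limit is real because
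$\phi_1(t)\sim\Phi(t)$.
\item For $n\le0$, integrating from a fixed $t_0$ gives
$|\phi_n(t)|\le|\phi_n(t_0)|+Ce^{\eta t}/(|n|+\eta)$.
\end{enumerate}
By Parseval's identity,
$\int_0^{2\pi}|\Phi(t+iv)-ae^{t+iv}|^2dv=O(e^{2\eta t})$. By conjugation the
same holds on $[-2\pi,0]$. Averaging over the unit disc centered at $t$ yields
$\Phi(t)-ae^t=O(e^{\eta t})$.

Thus $F=\tilde f-af$ is $O(e^{\eta x})$ on the positive axis for every
$\eta>0$. It is entire of exponential type and bounded on $\re\theta\le0$.
Apply the Phragm\'en--Lindel\"of theorem to $F(\theta)e^{-\eta\theta}$, first
in the two right quadrants and then in the right half-plane. The resulting
bound is $\sup_v|F(iv)|$, which does not depend on $\eta$. So $F$ is bounded,
and $F\equiv F(0)=0$. Hence $\tilde\nu=a\nu$, and $a>0$ because both measures
are positive and nonzero.
\end{proof}

\subsection{Recovering the Input of a Known Link}

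\begin{lemma}\label{lem:inj}
If $m$ is a light-tailed signed measure of total mass zero and $mT_L=0$, then
$m=0$.
\end{lemma}

\begin{proof}[Proof for a slotted link]
The transform $\hat m(w)=\sum_{d\ge1}m_de^{dw}$ has period $2\pi i$. Put
$S(y)=\max_{\re w=y}|\hat m(w)|$. This is nondecreasing, and
$|m_d|\le S(y)e^{-dy}$. In particular $\sum_d|m_d|e^{dx}\le S(x+1)$.

For $\re w=y$ and $|\im w|\le\pi$, take $\theta=\Theta(\log w)$, so that
$x=\re\theta=O(\log y)$. Integrating \eqref{eq:split} against $m$ gives
$S(y)\le CS(\sqrt y)$ for large $y$. By iteration, $S$ grows at most
polynomially. Letting $y\to\infty$ in $|m_d|\le S(y)e^{-dy}$ gives $m=0$.
\end{proof}

\begin{proof}[Proof in continuous time]
There is no periodicity now, so we control two norms together. Put
$g(t)=m((t,\infty))$ and
\begin{gather*}
 G(t,w)=\int_t^\infty e^{(v-t)w}g(v)\,dv,\qquad G(w)=G(0,w),\\
 U(X)=\int_0^\infty e^{Xt}|g(t)|\,dt,\qquad
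 \Gamma(X)=\max_{|w|\le f(X)}|G(w)| .
\end{gather*}
Then $\int_{(t,\infty)}e^{(v-t)w}m(dv)=g(t)+wG(t,w)$ and $g(0)=0$. Directly
from the definitions,
\begin{equation}\label{eq:G}
\begin{aligned}
 |G(t,w)|&\le e^{-tX}U(X) &&\text{if }\re w\le X,\\
 |G(t,w)-e^{-tw}G(w)|&\le e^{-tX}U(X) &&\text{if }\re w\ge X .
\end{aligned}
\end{equation}

Write $p_\theta(t)=q(\theta)+R_\theta(t)$, where
$q(\theta)=(1-\rho)\E e^{-\theta W}$. Then
$R_\theta(t)=\int e^{-\theta v}\alpha_t(dv)$ with
$\alpha_t=\Pr(W\in\cdot\,,V_t=0)-(1-\rho)\Pr(W\in\cdot)$. Drive a second queue
by the same arrivals, starting from an independent stationary workload $W^*$.
Its workload at time $t$ is stationary and independent of $W$, and it equals
$V_t$ if $t-A(t)\ge W+\tau+W^*$. By Chernoff's bound, the total variation of
$\alpha_t$ is at most $Ce^{-4\eta t}$ for some $\eta>0$, which we fix.

Integrate \eqref{eq:kw} against $m$ and divide by $\theta$. For $\re\theta>0$
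and $w=f(\theta)$, this gives
\begin{equation}\label{eq:null}
 e^{\tau\theta}\frac w\theta G(w)
 +q(\theta)\frac{\theta G(\theta)-wG(w)}{\theta-w}+\mathcal R(\theta)=0,
\end{equation}
where the quotient is extended by continuity and
\[
 \mathcal R(\theta)=\int_0^\infty e^{\theta t}R_\theta(t)
 \bigl(g(t)+wG(t,w)\bigr)\,dt .
\]
We solve this equation once for $G(\theta)$ and once for $G(w)$. Throughout,
$X$ is large.

\emph{Solving for $G(\theta)$.} With $\varphi(\theta)=f(\theta)/\theta$,
equation \eqref{eq:null} reads
\begin{equation}\label{eq:solve}
 G(\theta)=\varphi G(f)
 -(1-\varphi)q^{-1}\bigl(e^{\tau\theta}\varphi G(f)+\mathcal R\bigr).
\end{equation}
For a transform $F(\theta)=\int_{\mathbb R}e^{\theta v}\alpha(dv)$, let
$\|F\|_X=\int e^{Xv}|\alpha|(dv)$. This norm is submultiplicative. We have
$\|G\|_X=U(X)$, $\|f\|_X=f(X)+2\lambda$ and $\|\varphi\|_X=\varphi(X)$. By
\eqref{eq:pk}, $q(\theta)^{-1}=(1-\varphi(-\theta))/(1-\rho)^2$, so
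$\|q^{-1}\|_X\le C$.

Since $\|f\|_X/f(X+\eta)\to e^{-b\eta}<1$, Cauchy's estimates for the Taylor
coefficients of $G(t,\cdot)$, followed by \eqref{eq:G}, give
\[
 \|G(t,f(\cdot))\|_X\le C\max_{|w|=f(X+\eta)}|G(t,w)|
 \le Ce^{-t(X-2\eta)}\bigl(\Gamma(X+\eta)+U(X-2\eta)\bigr).
\]
Also $\|e^{\theta t}R_\theta(t)\|_X\le Ce^{(X-4\eta)t}$. Taking norms in
\eqref{eq:solve}, we find
\begin{equation}\label{eq:U}
 U(X)\le e^{CX}\bigl(\Gamma(X+\eta)+U(X-2\eta)\bigr).
\end{equation}

\emph{Solving for $G(w)$.} Let $|w|=f(X)$. If $\re w\le X-2\eta$, then
$|G(w)|\le U(X-2\eta)$. Otherwise take $\theta=\Theta(\log w)$, so that
$\re\theta=X+o(1)$ and $\im\theta$ is bounded. The second line of \eqref{eq:G}
gives
\[
 \mathcal R(\theta)=wG(w)\int_0^\infty e^{(\theta-w)t}R_\theta(t)\,dt
 +O\bigl(|w|U(X-2\eta)\bigr),
\]
and the integral is $O(1)$. Dividing \eqref{eq:null} by $w$, we get
\[
 G(w)\bigl(e^{\tau\theta}/\theta+O(1)\bigr)=O\bigl(|G(\theta)|+U(X-2\eta)\bigr).
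\]
Now $|e^{\tau\theta}/\theta|\to\infty$ and $|\theta|\le f(X-\eta)$. Hence
\begin{equation}\label{eq:Gamma}
 \Gamma(X)\le\Gamma(X-\eta)+U(X-2\eta).
\end{equation}

Put $Z(X)=U(X)+\Gamma(X+\eta)$. By \eqref{eq:Gamma},
$\Gamma(X+\eta)\le Z(X-\eta)$. Then \eqref{eq:U} gives
$Z(X)\le e^{CX}Z(X-\eta)$, and so $Z(X)\le e^{CX^2}$. Thus
$|G(w)|\le\exp(C\log^2|w|)$ for large $|w|$. Since $G$ is bounded on
$\re w\le0$, the Phragm\'en--Lindel\"of theorem shows that it is constant. It
tends to $0$ along the negative axis, so $G=0$ and $m=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:link}}

In case (ii) there is no idling, and $A(d)$ and $\tilde A(\tilde d)$ have the
same law. This proves sufficiency. For slotted links, (ii) would force
$d=\tilde d=1$ and $a=1$.

Now assume that the outputs agree. In continuous time the event
$\{W\ge d,\ A(d)=0\}$ has positive probability, so $\tau$ is the least point
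of the support of the output. Thus $\tau=\tilde\tau$ in both models, and the
two links have the same function $N$.

Let $d^*\in(0,\infty]$ be the supremum of the support of $\mu$. Since
$(\log M)'$ increases to $d^*$,
\begin{equation}\label{eq:small}
 M(Cx)/M(f(x))=O(e^{-sf(x)})\qquad\text{for every }s<d^* .
\end{equation}
The same holds for the second link. By \eqref{eq:transfer}, the quantities
$N(x)$, $N(\sigma(x))$, $M(f(x))$ and $\tilde M(\tilde f(x))$ therefore agree
up to negligible relative errors.

\medskip\noindent\emph{Step 1: the packet sizes.} Apply \eqref{eq:transfer}
for the second link at $\theta=\sigma(x)$, and use
$|\tilde M(w)|\le\tilde M(\re w)$. For a negligible $\varepsilon$ we obtain
\begin{equation}\label{eq:pos}
 \tilde M(\tilde f(x))\le(1+\varepsilon(x))\,|1+\tilde J(\sigma(x))|\,
 \tilde M\bigl(\re\tilde f(\sigma(x))\bigr).
\end{equation}
Here $\tilde J(\sigma(x))=O(e^x)$, so $\re\tilde f(\sigma(x))$ is eventually
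positive. Since $(\log\tilde M)'\ge c$ on $[0,\infty)$, it follows that
$\re\tilde f(\sigma(x))\ge\tilde f(x)-O(x)$. But
$\tilde f(\sigma(x))/\tilde f(x)\to e^{2\pi i\tilde b/b}$ by \eqref{eq:reg}.
Hence $\tilde b/b$ is an integer, and by symmetry $b=\tilde b$.

Now $\re\tilde f(\sigma(x))\sim\tilde f(x)$, so $\tilde J(\sigma(x))$ is
negligible. Then \eqref{eq:pos} gives the first inequality in \eqref{eq:two},
and symmetry gives the second. By Lemma~\ref{lem:rigid}, $\tilde f=af$.
Exchanging the links if necessary, we assume $a\ge1$. If $a=1$, then
Lemma~\ref{lem:inj} gives case (i).

\medskip\noindent\emph{Step 2: the load.} Suppose $a>1$, and put $y=f(x)$, so
that $x=O(\log y)$. From $M(y)\sim\tilde M(ay)$ we get $d^*=a\tilde d^*$. If
$d^*\le\tau$, neither link idles between the probes. Then $M(y)=\tilde M(ay)$
exactly, which is case (ii).

It remains to rule out $d^*>\tau$. Choose $s$ with
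$\tau<s<\min(d^*,a\tau,2\tau)$. Let $\theta=x+O(1)$ be any point at which
$w=f(\theta)$ has real part $y$. Then $\tilde J(\theta)=O(e^{-sy})$. Equating
the two forms of \eqref{eq:transfer} and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:load}
 \tilde M(aw)=(1+J(\theta))M(w)+O(e^{-sy}M(y)).
\end{equation}

\emph{Continuous time.} The points $\theta=x$ and $\theta=\sigma(x)$ both give
$w=y$. So \eqref{eq:load} implies $J(\sigma(x))-J(x)=O(e^{-sy})$. On the other
hand, at these two points
\[
 J(\theta)=\theta e^{-\tau y}\int_0^\infty e^{-uy}\,
 \E[e^{\theta(u-W)};V_{\tau+u}=0]\,du .
\]
On the event $V_{\tau+u}=0$ we have $0\le W\le u$, and so
$|e^{\theta(u-W)}-1|\le|\theta|ue^{u\re\theta}$. Hence
$J(\theta)=\theta e^{-\tau y}(B(y)+O(x/y^2))$, where
\[
 B(y)=\int_0^\infty e^{-uy}\Pr(V_{\tau+u}=0)\,du
 \ge\frac{(1-\rho)e^{-\lambda\tau}}{y+\lambda}.
\]
Since $\sigma(x)-x\to2\pi i/b$, we get
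$|J(\sigma(x))-J(x)|\ge ce^{-\tau y}/y$. This contradicts $s>\tau$.

\emph{Slotted links.} For $w=y+iv$ with $v$ bounded, let
$\theta=\Theta(\log w)$ and $j(w)=J(\theta)$. We have
$p_\theta(1)=(1-\rho)e^{-\lambda}=:p$. The term $t=1$ of the sum defining $J$
gives $j(w)=p(e^\theta-1)e^{-w}+O(e^{2x-2y})$. As
$de^\theta/dw\sim e^x/(by)$,
\begin{equation}\label{eq:jump}
 j(w+2\pi i)-j(w)\sim 2\pi i\,p\,e^{x-w}/(by).
\end{equation}
The function $M(w)$ has period $2\pi i$, and $\tilde M(aw)$ has period
$i\alpha$ with $\alpha=2\pi/a\in(0,2\pi)$. So \eqref{eq:load} first gives
$M(y+i\alpha)\sim M(y)$. It also shows that the values of
$(j(w+2\pi i)-j(w))M(w)$ at $w=y$ and $w=y+i\alpha$ differ by
$O(e^{-sy}M(y))$. By \eqref{eq:jump} this forces $e^{-i\alpha}=1$, a
contradiction. \qed

\section{Identifying a Network of Independent Links}\label{sec:network}

Consider a path of links $L_1,\ldots,L_K$, $K\ge1$, with fixed propagation
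delays. Their cross traffic processes are stationary, and independent of each
other and of the arrival times of the probes at the first link. Let $d_k$ be
the separation after link $k$. If $d_0$ has law $\mu$, then $d_K$ has law
$\mu T_{L_1}\cdots T_{L_K}$.

\begin{theorem}\label{thm:path}
Let two paths, of lengths $K\le\tilde K$ and with light-tailed inputs $\mu$
and $\tilde\mu$, have the same output law. Then one of the following holds.
\begin{enumerate}
\item[(i)] The first path coincides, in order, with the last $K$ links of the
second, and $\mu$ is the law of the separation entering these links.
\item[(ii)] $K=\tilde K$, $\tau_1=\tilde\tau_1$ and $L_k=\tilde L_k$ for
$k\ge2$. The first links and the inputs are related as in
Theorem~\ref{thm:link}(ii).
\end{enumerate}
If both inputs are bounded, then $K=\tilde K$. If moreover $\mu=\tilde\mu$,
then the paths are identical.
\end{theorem}

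\begin{proof}
All the intermediate laws are light-tailed. Apply Theorem~\ref{thm:link} to
the last links, remove them, and repeat. The output of a link is unbounded.
Hence the exceptional case can occur only when both links are the first on
their paths, and a bounded $\mu$ forces $K=\tilde K$. If $\mu=\tilde\mu$, the
exceptional case is excluded by comparing means.
\end{proof}

Thus a receiver that knows the probe length, and knows only that the input
separation is bounded, can identify the number of links and all their
capacities and packet size distributions. It can also identify every load
except possibly the first. In the slotted Poisson model, a link with
$\lambda=0$ leaves the separation unchanged. For a known bounded input, the
insertion of such links, as in the example of \cite{DMC}, is therefore the
only ambiguity.

We next consider a multicast tree of independent links with labeled receivers
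at its leaves. The probes are copied at the branch points, and there may be
any number of links between two branch points.

\begin{theorem}\label{thm:tree}
For a known bounded input law at the root, the marginal laws and the pairwise
covariances of the separations at the receivers determine the tree and all its
links.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:path} gives the list of links leading to each receiver. It
remains to find the number $k$ of links shared by any two receivers. For each
$k$ up to the length of the common prefix of their lists, let $g_k(d)$ and
$h_k(d)$ be their mean output separations given $d_k=d$. If exactly $k$ links
are shared, the covariance is the known number
$c_k=\operatorname{Cov}(g_k(d_k),h_k(d_k))$.

In \eqref{eq:sep}, an increase of $d$ never decreases $d'$, and it increases
$d'$ with positive probability. So $g_k$ and $h_k$ are strictly increasing.
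Since $d_{k+1}$ is nondegenerate given $d_k$,
\[
 c_{k+1}-c_k=\E\operatorname{Cov}
 \bigl(g_{k+1}(d_{k+1}),h_{k+1}(d_{k+1})\mid d_k\bigr)>0 .
\]
The covariance therefore determines $k$.
\end{proof}

\section{Estimating the Link Parameters}\label{sec:est}

Fix a known input separation. Suppose that we have $n$ independent samples of
the output separation of a path, with empirical law $\hat\Psi_n$. Fix
$\gamma\in(0,1/2)$.

\begin{theorem}\label{thm:est}
(a) Consider the class of paths with $K\le K_{\max}$,
$\rho_k\in[\gamma,1-\gamma]$, and with $\tau_k$ and the support of $\nu_k$ in
$[\gamma,1/\gamma]$. Suppose that the true path is in this class. Choose a
path in the class whose output law is closest to $\hat\Psi_n$ in the L\'evy
metric. Then, almost surely, $\hat K=K$ eventually, $\hat\tau_k\to\tau_k$, and
$\hat\nu_k\to\nu_k$ weakly.

(b) Consider a known number $K$ of slotted Poisson links with rates
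$\Lambda\in[\gamma,1-\gamma]^K$ and output law $\Psi(\Lambda)$. The derivative
of $\Psi$ has rank $K$ everywhere. If $\hat\Lambda_n$ minimizes
$\|\hat\Psi_n-\Psi(\cdot)\|_2$ over this cube, then
$\E|\hat\Lambda_n-\Lambda|^2\le C/n$. The constant depends only on $K$,
$\gamma$ and the input separation.
\end{theorem}

\begin{proof}
(a) The class is compact. Along a convergent sequence of links and input laws,
$W$ converges in law by \eqref{eq:pk} or \eqref{eq:pkslot}. We can realize
$d$, $W$ and the arrival epochs and sizes so that they converge almost surely,
and then $d'$ converges almost surely. So the output law is continuous in the
path. It is injective by Theorem~\ref{thm:path}, and hence has a continuous
inverse. The fitted output law is at most twice as far from the true one as
$\hat\Psi_n$ is, and the latter distance tends to $0$.

(b) By \eqref{eq:pkslot}, $\E z^W$ is jointly analytic in $\lambda$ and $z$
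near the closed unit disc. So the law of $W$ is a smooth $\ell^1$-valued
function of $\lambda$. The arrivals in $d$ slots have score $A(d)/\lambda-d$,
and $d'\le1+d+A(d)$. Writing $T_\lambda$ for the kernel of the link, we
conclude that, locally uniformly in $\lambda$,
\[
 \sum_l|\partial_\lambda^jT_\lambda(d,l)|e^{xl}\le e^{C_xd}\quad(j\le2),
 \qquad |\partial_\lambda p_\theta(t)|\le C(1+t)\quad(\re\theta\ge0).
\]
Thus the law $\mu_k$ of $d_k$ is continuously differentiable in $\Lambda$,
with light-tailed derivatives.

Suppose that the derivative of $\Psi$ vanishes in a direction $v\ne0$, and
denote differentiation in this direction by a dot. Let $k$ be the last index
with $v_k\ne0$, and normalize $v_k=1$. Lemma~\ref{lem:inj}, applied to the
later links, gives $\dot\mu_k=0$. Let $M$ be the transform of $\mu_{k-1}$, and
put $S(y)=\max_{\re w=y}|\dot M(w)|$ and $Z=M+S$.

Take $\re w=y$, $|\im w|\le2\pi$ and $\theta=\Theta(\log w)$ for link $k$.
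Differentiating the defining sums at fixed $\theta$ gives
$\dot J=O(y^Ce^{-y})$ and $\dot r_\theta(d)=O(y^C(1+d)e^{d\re\theta})$. Also
$\dot f=w/\lambda_k$. Now integrate \eqref{eq:split} against $\mu_{k-1}$ and
differentiate. Bounding $\dot\mu_{k-1}$ by $S$ as in Lemma~\ref{lem:inj}, we
get
\begin{equation}\label{eq:dot}
 \dot M(w)+wM'(w)/\lambda_k=O\bigl(e^{-y/2}M(y)+y^CZ(\sqrt y)\bigr).
\end{equation}
Both $\dot M$ and $M'$ have period $2\pi i$. Subtract \eqref{eq:dot} at $w=y$
from \eqref{eq:dot} at $w=y+2\pi i$. Since $M(y)\le M'(y)$, this gives
$M'(y)=O(y^CZ(\sqrt y))$. Substituting back, and enlarging $C$, we find
$Z(y)\le y^CZ(\sqrt y)$ for large $y$. Iteration gives $Z(y)=O(y^{2C})$, which
contradicts $M(y)\ge e^y$.

So $\Psi$ is an injective $C^1$ map from the compact cube into $\ell^2$, with
injective derivative. Hence
$\|\Psi(\Lambda)-\Psi(\Lambda')\|_2\ge c|\Lambda-\Lambda'|$. It follows that
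$|\hat\Lambda_n-\Lambda|\le(2/c)\|\hat\Psi_n-\Psi(\Lambda)\|_2$, and
$\E\|\hat\Psi_n-\Psi(\Lambda)\|_2^2\le1/n$.
\end{proof}

In the setting of part (b), the limiting cost function of \cite{DMC} thus has
a unique global minimum, with positive curvature in every direction, for any
number of queues. The valley observed there reflects poor conditioning and not
a loss of identifiability.

\section{An Extension and a Limitation}\label{sec:ext}

\subsection{General Bounded Arrivals}

Consider slotted queues with arbitrary i.i.d.\ arrivals of mean $\rho<1$ and
generating function $P(z)=\sum_{j=0}^Dp_jz^j$, where $p_D>0$ and $D\ge2$. The
last condition says that the cross traffic can build a backlog by itself.

Back-to-back pairs no longer suffice. For two such queues and $d_0=1$, the
variable $d_2-1$ is bounded and has mean at most $\rho_1+\rho_2(1+\rho_1)$. If
this is less than $1$, then a single queue with arrivals distributed as
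$d_2-1$ gives the same output. A second input separation removes the
ambiguity.

\begin{theorem}\label{thm:two}
For a path of independent queues of this kind, the output laws for any two
distinct known input separations determine $K$ and the ordered list
$P_1,\ldots,P_K$.
\end{theorem}

\begin{proof}
We read the last queue from the leading coefficients, as is done for the inner
factor in polynomial decomposition \cite{KL}. Let $n_1<n_2$ be the largest
possible separations entering this queue in the two experiments. Formula
\eqref{eq:kw} holds with $z=e^\theta$ and $e^f=P(z)$, and
$p_\theta(1)=(1-\rho)p_0$. As $z\to\infty$, it gives
\[
 \E[z^{d'}\mid d]=zP^d+1\{d\ge2\}(1-\rho)p_0z^2P^{d-1}+O(z^{D(d-1)+1}).
\]
Here we used $D\ge2$ to bound the terms with $t\ge2$. So the output generating
function $G_i$ in experiment $i$ has degree $N_i+1$, where $N_i=Dn_i$.

Let $\bar G_i$ and $\bar P$ denote the polynomials divided by their leading
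terms, and put $\beta=(1-\rho)p_0/p_D>0$. Then
\begin{equation}\label{eq:top}
 \frac{\log\bar G_i(z)}{N_i}=\frac{\log\bar P(z)}D
 +\frac{1\{n_i\ge2\}}{N_i}\,\beta z^{1-D}+O(z^{-D}).
\end{equation}
The left sides are known. Their difference has leading term
$(1\{n_1\ge2\}/N_1-1/N_2)\beta z^{1-D}$, which is nonzero. Its order gives
$D$, its sign tells us whether $n_1\ge2$, and its size gives $\beta$. Then
\eqref{eq:top} gives the ratios $u_j=p_j/p_D$ for $1\le j\le D$. With these
fixed,
\[
 \beta=\frac1{p_D}\Bigl(1-p_D\sum_{j\ge1}ju_j\Bigr)
 \Bigl(1-p_D\sum_{j\ge1}u_j\Bigr)
\]
is strictly decreasing in $p_D$ over the stable range. Hence $P$ is
determined.

The polynomials $\E[z^{d'}\mid d]$ have distinct degrees, so both input laws
are determined as well, and we can repeat the argument. Every queue increases
the largest possible separation. The procedure therefore ends exactly when
this equals the known input separation.
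\end{proof}

\subsection{Exponential Tails}

\begin{proposition}\label{prop:tails}
In the slotted model:
(a) if $\nu$ may have unbounded support with an exponential tail, there are
paths of one and of two links with the same output for $d_0=1$;
(b) if the inputs are only required to have exponential tails, then
Theorem~\ref{thm:link} fails even for Poisson links.
\end{proposition}

\begin{proof}
Let $\omega_n=2^{-n}(n+1)^{-2}$ for $n\ge0$. Since $\omega*\omega\le C\omega$,
the sequences that are $O(\omega_n)$ form a Banach algebra $\mathcal A$ under
convolution, with a norm equivalent to $\sup_n|\alpha_n|/\omega_n$. We
represent a separation $d$ by the law of $d-1$.

Let $T_\epsilon$ be the kernel of a Poisson link of rate $\epsilon$. Let $Q_d$
be its queue length at time $d$ without probes, which has the law of $W$. We
have $V_d\le Q_d+1$, and $V_d=Q_d$ if $W=0$. So $|d'-d|\le\max(W,Q_d)$. By
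\eqref{eq:pkslot}, $\E[4^W;W\ge1]\to0$ as $\epsilon\to0$. Therefore
\[
 |T_\epsilon(d,d+j)-1\{j=0\}|\le o(1)\,4^{-|j|},
\]
uniformly in $d$ and $j$. As $\omega_{n-j}\le2^{|j|}(1+|j|)^2\omega_n$, the
operator $T_\epsilon$ tends to the identity in norm on $\mathcal A$.

For (a), give the first link $\nu_n=c\,\omega_n$ for $n\ge1$, with $c$ small.
Its output is $\alpha=\exp(\nu-\lambda\delta_0)$, which is close to the unit
of $\mathcal A$. Hence $\log(\alpha T_\epsilon)\to\nu-\lambda\delta_0$ in
$\mathcal A$. For small $\epsilon$, the coordinates $n\ge1$ of this logarithm
are positive and define a measure of load less than $1$, and all its
coordinates sum to zero. So $\alpha T_\epsilon$ is also the output of a single
link.

For (b), let $\mu$ be the law proportional to $\omega$, and put
$\tilde\mu=\mu T_\epsilon T_{2\epsilon}^{-1}$. For small $\epsilon$ this is
close to $\mu$ in $\mathcal A$, and hence positive. It has mass one, and
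$\mu T_\epsilon=\tilde\mu T_{2\epsilon}$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

It is useful to compare dispersion with delay. The delay of an isolated probe
on a path of independent links is a sum, so its distribution cannot reveal the
order of the links. By \eqref{eq:transfer}, a link acts on the transform of
the separation essentially by composition with $f$, and composition retains
the order. Of the terms in the decomposition \eqref{eq:sep} of
\cite{Liu05,DMC}, each has its own role in the inverse problem. The probe
transmission time gives the capacity, the cross traffic term gives the packet
sizes, and the idle term gives the load.

Our proofs use the far tail of the output distribution and assume exact
timestamps. They show that the information is present, but they do not show
that it is cheap to extract. We have no bound on the constant in
Theorem~\ref{thm:est}(b), and the experiments in \cite{DMC} suggest that it
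grows quickly with $K$. We also have no rate in the nonparametric setting.

The links that we identify must carry independent cross traffic with
independent increments, although the network upstream of them need only
deliver an independent light-tailed separation. Cross traffic that persists
over several of these links is not covered. Finally,
Proposition~\ref{prop:tails} concerns a single input law. Whether all input
separations together identify a path without any tail condition remains open.

\begin{thebibliography}{99}

\bibitem{Castro} R.~Castro, M.~Coates, G.~Liang, R.~Nowak, and B.~Yu,
``Network tomography: Recent developments,'' \emph{Statistical Science},
vol.~19, pp.~499--517, 2004.

\bibitem{Chen} A.~Chen, J.~Cao, and T.~Bu, ``Network tomography:
Identifiability and Fourier domain estimation,'' arXiv:0712.3618, 2007.

\bibitem{BKV} F.~Baccelli, B.~Kauffmann, and D.~Veitch, ``Inverse problems in
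queueing theory and Internet probing,'' \emph{Queueing Systems}, vol.~63,
pp.~59--107, 2009.

\bibitem{Lin} Y.~Lin, T.~He, and G.~Pang, ``Queuing network topology inference
using passive measurements,'' in \emph{Proc.\ IFIP Networking}, 2021.

\bibitem{GM} P.~W. Glynn and M.~Mandjes, ``Inference of Jackson networks from
end-to-end data,'' arXiv:2612.50664.

\bibitem{Keshav} S.~Keshav, ``A control-theoretic approach to flow control,''
in \emph{Proc.\ ACM SIGCOMM}, 1991, pp.~3--15.

\bibitem{Dovrolis} C.~Dovrolis, P.~Ramanathan, and D.~Moore, ``What do packet
dispersion techniques measure?,'' in \emph{Proc.\ IEEE INFOCOM}, 2001,
pp.~905--914.

\bibitem{Blake} C.~Blake, D.~Katabi, and S.~Katti, ``Cross-traffic: Noise or
data?,'' CAIDA ISMA Bandwidth Estimation Workshop, 2003.

\bibitem{Liu05} X.~Liu, K.~Ravindran, and D.~Loguinov, ``What signals do
packet-pair dispersions carry?,'' in \emph{Proc.\ IEEE INFOCOM}, 2005,
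pp.~281--292.

\bibitem{Liu08} X.~Liu, K.~Ravindran, and D.~Loguinov, ``A stochastic
foundation of available bandwidth estimation: Multi-hop analysis,''
\emph{IEEE/ACM Transactions on Networking}, vol.~16, pp.~130--143, 2008.

\bibitem{Park} K.~J. Park, H.~Lim, and C.~H. Choi, ``Stochastic analysis of
packet pair probing for network bandwidth estimation,'' \emph{Computer
Networks}, vol.~50, pp.~1901--1915, 2006.

\bibitem{Haga} P.~H\'aga, K.~Diriczi, G.~Vattay, and I.~Csabai,
``Understanding packet pair separation beyond the fluid model: The key role of
traffic granularity,'' in \emph{Proc.\ IEEE INFOCOM}, 2006.

\bibitem{Machiraju} S.~Machiraju, D.~Veitch, F.~Baccelli, and J.~Bolot,
``Adding definition to active probing,'' \emph{ACM Computer Communication
Review}, vol.~37, no.~2, 2007.

\bibitem{DMC} B.~K. Dey, D.~Manjunath, and S.~Chakraborty, ``Estimating
network link characteristics using packet-pair dispersion: A discrete time
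queueing theoretic view,'' arXiv:0911.3528, 2009.

\bibitem{Klonecki} W.~Klonecki, ``Mixtures and characteristic functions,''
\emph{Proceedings of the National Academy of Sciences}, vol.~65, pp.~831--836,
1970.

\bibitem{Asmussen} S.~Asmussen, \emph{Applied Probability and Queues},
2nd~ed., Springer, 2003.

\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{KW} O.~Kella and W.~Whitt, ``Useful martingales for stochastic
storage processes with L\'evy input,'' \emph{Journal of Applied Probability},
vol.~29, pp.~396--403, 1992.

\bibitem{KL} D.~Kozen and S.~Landau, ``Polynomial decomposition algorithms,''
\emph{Journal of Symbolic Computation}, vol.~7, pp.~445--456, 1989.

\end{thebibliography}
\end{document}
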